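\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}

\title{\bfseries Saddle Avoidance of Stochastic Momentum Methods\\ under Arbitrary Momentum Schedules}
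\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the stochastic heavy-ball (SHB) and stochastic Nesterov (SNAG) methods almost surely avoid strict saddle manifolds for every deterministic momentum sequence in $[0,1]$, provided the step sizes are regular, for example $\alpha_n\sim cn^{-p}$ with $0<p\le1$. The momentum may tend to one, oscillate, or be restarted. The objective need only be $C^2$, and the unbiased noise needs only bounded variance near the saddles and a nondegenerate component in the unstable subspace. Some regularity of the steps is necessary. For a step-decay schedule that stays within any prescribed factor of $1/n$, we construct an objective and a momentum sequence for which SHB with isotropic noise converges to a nondegenerate strict saddle with positive probability.
\end{abstract}

\section{Introduction}

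Momentum methods are often run with a momentum parameter that changes over time. In Nesterov's schedule it tends to one, in cyclical schedules it oscillates, and a restart sets it to zero. \citet{liu2023} proved that the stochastic heavy-ball (SHB) and stochastic Nesterov accelerated gradient (SNAG) methods almost surely avoid strict saddle manifolds when the momentum is a constant $\beta<1$. Their argument views these methods as perturbations of the gradient flow, a description that is lost when the momentum can approach one. In this paper we ask whether a momentum schedule can make a saddle attracting.

The answer depends on the step sizes. If $\alpha_n\sim cn^{-p}$ with $0<p\le 1$, or if $\alpha_n$ is nonincreasing and of order $n^{-p}$ with $0<p<1$, then no momentum schedule in $[0,1]$ can do so (Theorem~\ref{thm:main}). For nonincreasing steps of order $1/n$, some schedule can, even under all the assumptions that Liu and Yuan place on the objective and the noise (Theorem~\ref{thm:counter}). Theorem~\ref{thm:main} contains their theorem. It also dispenses with their global assumptions, third derivatives, locally bounded noise, excitation in all directions, and square-summable steps.

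\subsection{Related work}

For deterministic methods, saddle avoidance from almost every initial point was proved for gradient descent by \citet{lee2016} and for the heavy-ball method by \citet{oneill2019}. Time-varying parameters are considered by \citet{dixit2023} and \citet{musat2026}.

For stochastic methods without momentum, the theory goes back to \citet{pemantle1990}, \citet{brandiere1996}, and \citet{benaim1999}, and was applied to saddle manifolds by \citet{mertikopoulos2020}. \citet{raimond2023} corrected and extended the classical results. Their theorem for unstable sets assumes square-summable steps, a vector field with H\"older derivative, more than two moments, and excitation in every direction. For a single equilibrium, it is classical that excitation of the unstable subspace suffices. \citet{qiu2026} replace excitation by random initialization and regularity of the sampled maps, and exclude convergence to an unstable zero of a fixed mean field. That result and ours are complementary: we keep an excitation hypothesis, but treat every initial point, convergence to sets, and recursions with no limiting mean field.

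Three works are closest to ours. \citet{liu2023,liu2024} treat saddle manifolds with constant momentum; the proof in \citet{liu2023} uses $\alpha_n=\Theta(n^{-p})$ with $\frac12<p\le1$. \citet{gadat2018} study a heavy-ball scheme with exponential or polynomial memory. In the polynomial case, their avoidance theorem needs sub-Gaussian noise and a time step $n^{-\gamma}$ with $\gamma<1/3$. \citet{barakat2021} use a non-autonomous invariant manifold theorem to exclude convergence to a saddle point for Euler discretizations of several ODEs, including Nesterov's and that of Adam (which we do not consider). In all three, the algorithm follows an ODE whose coefficients converge, possibly after rescaling. We know of no earlier avoidance theorem for stochastic methods with arbitrary momentum sequences, and of no earlier example like Theorem~\ref{thm:counter}.

Our proofs borrow several ideas. Comparing two runs near a saddle is due to \citet{jin2017}; see also \citet{fang2019}. Here the two runs share their past and then receive independent noise. Our change of variables modifies the iterate-averaging form of momentum \citep{sebbouh2021}. The energy estimate in Lemma~\ref{lem:pos} is a discrete form of the Sonin--P\'olya argument \citep[Section~7.31]{szego1975}, and the comparison of three successive times in Proposition~\ref{prop:linear} is in the spirit of \citet{simon1983}. Parametric resonance in momentum methods was studied, as a cause of divergence, by \citet{banman2022}. Our counterexample combines it with the device, familiar from the theory of Lyapunov exponents \citep{bochi2002}, of moving an expanding direction onto a contracting one.

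\section{Problem formulation and assumptions}

\subsection{Objective function and saddle sets}

We consider the minimization of a $C^2$ function $f:\R^d\to\R$. A \emph{strict saddle} is a critical point at which the Hessian has a negative eigenvalue. Given $0<\mu\le1\le L$, let $\mathcal H$ be the set of symmetric $d\times d$ matrices with spectrum in $[-L,-\mu]\cup[0,L]$ and at least one negative eigenvalue. For $H\in\mathcal H$, let $P_H$ be the orthogonal projection onto the sum of its eigenspaces with negative eigenvalue.

\begin{definition}
A \emph{uniform saddle set} is a nonempty compact set $\cS$ of critical points such that, for some $\mu$ and $L$, we have $\nabla^2f(x)\in\mathcal H$ for all $x\in\cS$.
\end{definition}

Every single strict saddle is such a set. So is every compact strict saddle manifold in the sense of \citet{mertikopoulos2020} and \citet{liu2023}, since that definition keeps the negative eigenvalues away from zero. We do not require $\cS$ to be a manifold or a component of the critical set.

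\subsection{Stochastic momentum methods}

Given $x_0$ and $x_1$, write $v_n=x_n-x_{n-1}$ and iterate, for $n\ge1$,
\begin{equation}\label{eq:method}
y_n=x_n+\nu_nv_n,\qquad g_n=\nabla f(y_n)+\xi_n,\qquad x_{n+1}=x_n+\beta_nv_n-\alpha_ng_n .
\end{equation}
Here $\xi_n$ is the gradient noise. The choice $\nu_n=0$ gives SHB, $\nu_n=\beta_n$ gives SNAG, and $\nu_n=\beta_n=0$ gives stochastic gradient descent. As in \citet{liu2023}, avoidance is stated for the points $y_n$ at which gradients are sampled.

\begin{assumption}[Schedule]\label{as:schedule}
The parameters are deterministic, $0<\alpha_n\to0$, $0\le\beta_n\le1$, $-2\beta_n\le\nu_n\le\beta_n$, and
\begin{equation}\label{eq:travel}
\sum_n\alpha_n\,(1+\beta_{n+1}+\beta_{n+1}\beta_{n+2}+\cdots)=\infty .
\end{equation}
Moreover, at least one of the following holds:
\begin{enumerate}
\item[(a)] $\limsup_n\beta_n<1$;
\item[(b)] there is a positive sequence $a_n\sim\alpha_n$ with $\beta_n^2a_{n-1}/a_n\le1+o(\sqrt{a_n})$;
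\item[(c)] $\alpha_n$ is nonincreasing, $n\alpha_n\to\infty$, and $C_\alpha:=\sup_n\alpha_n/\alpha_{2n}<\infty$.
\end{enumerate}
\end{assumption}

Condition \eqref{eq:travel} says that the noiseless method travels an infinite distance on a nonconstant linear function. It follows from $\sum_n\alpha_n=\infty$. Since the recursion can be started at any index, the assumption matters only for large $n$.

\begin{remark}\label{rem:examples}
If $\alpha_n\sim cn^{-p}$ with $0<p<2$, then (b) holds with $a_n=cn^{-p}$ for every momentum sequence, because $1/n=o(n^{-p/2})$.

The assumption also covers the earlier schemes in which the momentum tends to one. The Nesterov scheme of \citet{barakat2021}, with time steps $\gamma_n\downarrow0$ and $t_n=\sum_{j\le n}\gamma_j\to\infty$, has $\nu_n=0$, $\alpha_n=\gamma_{n+1}^2$ and $\beta_n=(1-a\gamma_{n+1}/t_n)\gamma_{n+1}/\gamma_n$ for some $a>0$. It satisfies (b) with $a_n=\alpha_n$. The scheme of \citet{gadat2018}, with time steps $\gamma_n=cn^{-\gamma}$ and memory parameters $r_n$, has
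\[
\nu_n=-1,\qquad \alpha_n=\gamma_{n+1}\gamma_{n+2}r_n,\qquad \beta_n=(1-\gamma_{n+1}r_n)\gamma_{n+2}/\gamma_{n+1}.
\]
Their hypothesis $\limsup_n(r_n^{-1}-r_{n-1}^{-1})/(2\gamma_{n+1})<1$ gives (b) with $a_n=\gamma_{n+2}^2r_n$, for every $\gamma\in(0,1]$. In both schemes a constant nonzero gradient eventually produces displacements of order at least $\gamma_{n+1}$, so \eqref{eq:travel} holds.
\end{remark}

\subsection{Gradient noise}

Let $\cF_n=\sigma(x_0,x_1,\xi_1,\dots,\xi_{n-1})$. The noise is restricted only near the saddle set $\cS$.

\begin{assumption}[Local variance and excitation]\label{as:noise}
There are constants $R_0,b>0$ and a bounded deterministic sequence $s_n>0$ such that, for every $n$ and every $x\in\cS$, almost surely on $\{\norm{y_n-x}<R_0\}$,
\[
\E[\xi_n\mid\cF_n]=0,\qquad \E[\norm{\xi_n}^2\mid\cF_n]\le s_n^2,\qquad \E[\norm{P_{\nabla^2f(x)}\xi_n}\mid\cF_n]\ge bs_n .
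\]
\end{assumption}

The noise may be unbounded and may have rank one. It may also tend to zero at any deterministic rate, as it does when batch sizes grow.

\section{Stochastic momentum methods avoid uniform saddle sets}

\subsection{Statement of the main results}

\begin{theorem}\label{thm:main}
Let $\cS$ be a uniform saddle set of a $C^2$ function $f$, and let Assumptions~\ref{as:schedule} and~\ref{as:noise} hold. Then $\cS$ has an open neighborhood $\cU$ such that, almost surely, $y_n\notin\cU$ for infinitely many $n$. In particular, $\Prob(\dist(y_n,\cS)\to0)=0$.
\end{theorem}

This contains the theorem of \citet{liu2023}. Their non-flatness assumption makes the critical set compact, their local boundedness and uniform excitation assumptions give Assumption~\ref{as:noise} with constant $s_n$, and constant momentum falls under (a).

\begin{corollary}\label{cor:main}
Let $\alpha_n\sim cn^{-p}$ with $c>0$ and $0<p\le1$, or let $\alpha_n=\Theta(n^{-p})$ be nonincreasing with $0<p<1$. Then, for every deterministic sequence $\beta_n\in[0,1]$, SHB and SNAG almost surely do not converge to a given uniform saddle set satisfying Assumption~\ref{as:noise}. If that assumption holds for each single strict saddle, then almost surely neither $x_n$ nor $y_n$ converges to any strict saddle.
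\end{corollary}

\begin{proof}
Condition \eqref{eq:travel} holds, and so does (b) or (c). For the last claim, Theorem~\ref{thm:main} gives a neighborhood of each strict saddle, and countably many of these neighborhoods cover all strict saddles. Finally, $x_n\to x$ implies $y_n\to x$.
\end{proof}

The second theorem shows that the endpoint $p=1$ cannot be added to the second class of step sizes. It also shows that, in the first class, convergence of $n\alpha_n$ cannot be weakened to an arbitrarily small oscillation.

\begin{theorem}\label{thm:counter}
Let $\rho>1$, let $r\ge3$ be an integer, and put $\alpha_n=\rho^{-\lfloor\log_\rho n\rfloor}$, so that $\alpha_n$ is nonincreasing and $1\le n\alpha_n<\rho$. Let $\xi_n\in\R^3$ be i.i.d., centered and square integrable, with $0$ in the support of their law. There exist a deterministic sequence $\beta_n\in\{0,1\}$ and a function $f\in C^r(\R^3)$ such that:
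\begin{enumerate}
\item $f$ is a positive multiple of $\norm x^2$ outside a ball;
\item the origin is a strict saddle with invertible Hessian;
\item for every $x_0=x_1$ in a nonempty open set, SHB satisfies $\Prob(x_n\to0)>0$.
\end{enumerate}
\end{theorem}

With noise uniform on the unit ball, this example satisfies all five assumptions of \citet{liu2023}, and its steps are $\Theta(1/n)$. It departs from their setting only in the momentum sequence. We prove it in Section~\ref{sec:counter}.

\subsection{Outline of the proof}

The proof of Theorem~\ref{thm:main} has three steps and uses no invariant manifold.
\begin{enumerate}
\item Section~\ref{sec:clock} attaches a time scale to the schedule. On this scale, a run that stays near $\cS$ must move slowly.
\item Section~\ref{sec:linear} studies quadratic objectives. Negative curvature causes exponential growth, while nonnegative curvature causes at most polynomial growth.
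\item Section~\ref{sec:coupling} supposes that the method is trapped with positive probability. We can then split a run into two continuations that are both very likely to be trapped. With a fixed probability their difference grows geometrically, which contradicts slow motion.
\end{enumerate}

In the rest of this section Assumption~\ref{as:schedule} is in force. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d,\mu,L,b$ and the schedule, and never on the window length $T$ introduced below.

\subsection{A time scale for the schedule and preliminary estimates}\label{sec:clock}

The map $F_n(M)=1+\beta_nM/(1+\alpha_nM)$ is continuous and nondecreasing, and sends $[1,\infty)$ into $[1,1+1/\alpha_n]$. Hence the monotone limits $M_n=\lim_{N\to\infty}F_{n+1}\circ\dots\circ F_N(1)$ exist. Put
\[
h_n=\alpha_nM_n,\qquad \theta_n=1/M_n\in(0,1],\qquad \tau_n=\sum_{j<n}h_j .
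\]
Then
\begin{equation}\label{eq:riccati}
M_{n-1}=F_n(M_n)=1+\frac{\beta_nM_n}{1+h_n}.
\end{equation}
We say that a statement holds \emph{on late windows of length $T$} if there is $k(T)$ such that it holds whenever $k(T)\le k\le n$ and $\tau_n-\tau_k\le T$.

\begin{lemma}\label{lem:clock}
We have $h_n\to0$ and $\tau_n\to\infty$. In case (a) the sequence $M_n$ is bounded, and in cases (b) and (c) the sequence $\alpha_nM_n^2$ is bounded. There is a constant $C_0$ such that, for every $T$, on late windows of length $T$,
\begin{equation}\label{eq:product}
\prod_{j=k}^{n-1}(1-\theta_j)(1+h_j)\le C_0 .
\end{equation}
In case (c), late windows also satisfy $n\le2k$.
\end{lemma}

\begin{proof}
Suppose that $\sum_j h_j<\infty$, and put $\Pi=\prod_j(1+h_j)$. Iterating \eqref{eq:riccati} gives $\Pi M_n\ge1+\beta_{n+1}+\beta_{n+1}\beta_{n+2}+\cdots$, which contradicts \eqref{eq:travel}. So $\tau_n\to\infty$. The limit $h_n\to0$ will follow from the bounds on $M_n$. Note that if $\bar M_n\ge1$ and $F_n(\bar M_n)\le\bar M_{n-1}$ for all large $n$, then $M_n\le\bar M_n$ for all large $n$.

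\emph{Case (a).} Choose $\bar\beta<1$ with $\beta_n\le\bar\beta$ for large $n$, and take $\bar M_n=1/(1-\bar\beta)$. Then $1-\theta_n\le\bar\beta$ for large $n$, and the factors in \eqref{eq:product} are eventually at most one.

\emph{Case (b).} Fix $R>1$ and take $\bar M_n=1+R/\sqrt{a_n}$. With $t=\sqrt{a_n}$, the inequality $F_n(\bar M_n)\le\bar M_{n-1}$ reads
\[
\beta_n\sqrt{a_{n-1}/a_n}\,(R+t)\le R+R(\alpha_n/a_n)\,t\,(R+t).
\]
The left side is at most $R+t+o(t)$ and the right side is $R+R^2t+o(t)$, so it holds for large $n$. As $R>1$ is arbitrary, $\limsup_n\alpha_nM_n^2\le1$. Thus $\theta_n\ge(1-o(1))h_n$, and the product in \eqref{eq:product} is at most $e^{o(1)T}\le2$.

\emph{Case (c).} Put $\alpha=\alpha_{2n}$ with $n$ so large that $\alpha\le1/4$. For $n<j\le2n$,
\[
F_j(M)\le1+\frac{M}{1+\alpha M}\le\max\{M-1,\,2/\sqrt\alpha\},
\]
because the middle expression is increasing and $\alpha M^2/(1+\alpha M)\ge2$ for $M\ge2/\sqrt\alpha$. Since $M_{2n-1}\le1+1/\alpha=o(n)$, we obtain $M_n\le2\sqrt{C_\alpha/\alpha_n}$ for large $n$. Next, $\tau_{2k}-\tau_k\ge k\alpha_{2k}\to\infty$. So late windows satisfy $n\le2k$, and on them $M_n\le2C_\alpha\alpha_k^{-1/2}$.

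We have $F_j(M)\ge\beta_j(1+M-\alpha_jM^2)$, and monotonicity then gives $F_j(M)\ge\beta_j\min\{M,\alpha_j^{-1/2}\}$. By backward induction,
\[
M_k\ge\beta_{k+1}\cdots\beta_n\min\{M_n,\alpha_k^{-1/2}\}\ge\beta_{k+1}\cdots\beta_n\,\frac{M_n}{2C_\alpha}.
\]
By \eqref{eq:riccati}, $(1-\theta_{j-1})(1+h_j)=\beta_jM_j/M_{j-1}$. The product in \eqref{eq:product} is therefore at most $(1+h_k)\beta_{k+1}\cdots\beta_nM_n/M_k\le4C_\alpha$.
\end{proof}

Fix $k_0$ with $8Lh_n\le1$ for $n\ge k_0$. From now on, all time indices are at least $k_0$. Define
\[
p_n=(M_{n-1}-1)v_n,\qquad X_n=(x_n,p_n),\qquad \omega_n=(\nu_n/\beta_n)\,\theta_n(1+h_n),
\]
with $\omega_n=0$ if $\beta_n=0$. Then $-4\theta_n\le\omega_n\le(1+h_n)\theta_n$. With $q_n=M_nv_{n+1}$, equation \eqref{eq:riccati} turns \eqref{eq:method} into
\begin{equation}\label{eq:normal}
\begin{aligned}
y_n&=x_n+\omega_np_n, & q_n&=(1+h_n)p_n-h_ng_n,\\
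x_{n+1}&=x_n+\theta_nq_n, & p_{n+1}&=(1-\theta_n)q_n .
\end{aligned}
\end{equation}
We shall also use \eqref{eq:normal} with other inputs $g_n$ and arbitrary initial states. Every solution satisfies $\norm{y_n}\le5\norm{X_n}$, and $z_n=x_n+p_n$ satisfies
\begin{equation}\label{eq:z}
z_{n+1}=z_n+h_n(p_n-g_n),\qquad x_{n+1}=(1-\theta_n)x_n+\theta_nz_{n+1}.
\end{equation}

\begin{lemma}\label{lem:gronwall}
Let $T\ge1$ and $\tau_n-\tau_k\le T$. If $X$ solves \eqref{eq:normal} on $[k,n]$ with $g_j=H_jy_j+e_j$ and $\norm{H_j}\le L+1$, then
\[
\max_{k\le j\le n}\norm{X_j}\le e^{CT}(\norm{X_k}+W),\qquad\text{where } W=\max_{k\le j\le n}\Big\lVert\sum_{l=k}^{j-1}h_le_l\Big\rVert .
\]
\end{lemma}

\begin{proof}
Let $m_j=\max\{\norm{x_k},\norm{z_k},\dots,\norm{z_j}\}$. The second identity in \eqref{eq:z} gives $\norm{x_j}\le m_j$, so $\norm{p_j}\le2m_j$ and $\norm{y_j}\le9m_j$. The first identity then gives $m_j\le m_k+W+C\sum_{l=k}^{j-1}h_lm_l$. Apply the discrete Gronwall inequality.
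\end{proof}

Define $k_{i+1}=\min\{n:\tau_n\ge\tau_{k_i}+1\}$ and call $[k_i,k_{i+1})$ the $i$th \emph{block}. Its length $\tau_{k_{i+1}}-\tau_{k_i}$ lies in $[1,2]$. The block is \emph{$\delta$-quiet} if $\norm{\sum_{j=k_i}^{n-1}h_jg_j}\le\delta$ for all $k_i\le n\le k_{i+1}$. The next lemma is deterministic.

\begin{lemma}\label{lem:slow}
For every $\eps>0$ there are an integer $T'$ and a number $\delta>0$ with the following property for all large $i$. If $\dist(y_j,\cS)\le1$ for $k_{i-T'}\le j\le k_{i+1}$, and the blocks $i-T',\dots,i$ are $\delta$-quiet, then
\[
\norm{X_n-X_{k_i}}\le\eps\quad\text{and}\quad\norm{y_n-y_{k_i}}\le\eps\qquad\text{for }k_i\le n\le k_{i+1}.
\]
\end{lemma}

\begin{proof}
Let $k=k_{i-T'}$, and let $\hat X$ solve \eqref{eq:normal} with zero input and $\hat X_k=X_k$. By Lemma~\ref{lem:gronwall},
\[
\norm{X_j-\hat X_j}\le\delta':=e^{C(T'+1)}(T'+1)\delta\qquad\text{for }k\le j\le k_{i+1}.
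\]
We have $\hat p_j=\pi_jp_k$, where $\pi_j=\prod_{l=k}^{j-1}(1-\theta_l)(1+h_l)\ge0$. Let $k_i\le n\le k_{i+1}$. By \eqref{eq:z},
\[
\hat y_n-\hat y_k=\Big[(1+h_k-\omega_k)+\sum_{j=k+1}^{n-1}h_j\pi_j-(1-\omega_n)\pi_n\Big]p_k .
\]
The first term in the bracket is nonnegative, and $\pi_j\ge\pi_n/C_0$ by \eqref{eq:product}. So the bracket is at least $((T'-1)/C_0-5)\pi_n$. If $\delta'\le1/10$, then $\norm{\hat y_n-\hat y_k}\le\diam\cS+3$. For $T'>5C_0+1$ this gives
\[
\norm{p_n}\le\frac{\diam\cS+3}{(T'-1)/C_0-5}+\delta'=:\eps' .
\]
By \eqref{eq:z}, $\norm{z_n-z_{k_i}}\le2\eps'+\delta$. Since $x_n=z_n-p_n$ and $y_n=z_n-(1-\omega_n)p_n$, the claim follows by choosing first $T'$ large and then $\delta$ small.
\end{proof}

\subsection{Linear analysis around the saddle set}\label{sec:linear}

Consider \eqref{eq:normal} in dimension one with $g_j=\lambda y_j$. Let $A_j$ be the $2\times2$ matrix that maps $X_j$ to $X_{j+1}$, and let $\Phi_\lambda(n,k)=A_{n-1}\cdots A_k$. For $|\lambda|\le L$ we have $\norm{A_j}\le C$. The first lemma rules out resonance.

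\begin{lemma}\label{lem:pos}
For every $T\ge1$, on late windows of length $T$,
\[
\sup_{0\le\lambda\le L}\norm{\Phi_\lambda(n,k)}\le CT^3 .
\]
\end{lemma}

\begin{proof}
In case (a), insert $y_j=z_j-(1-\omega_j)p_j$ into \eqref{eq:normal} and \eqref{eq:z} to get
\[
|z_{j+1}|\le(1-\lambda h_j)|z_j|+Ch_j|p_j|,\qquad |p_{j+1}|\le(\bar\beta+Ch_j)|p_j|+\lambda h_j|z_j| .
\]
So $|z_j|+|p_j|$ is eventually nonincreasing, which is enough.

Now consider (b) and (c), with $a_j=\alpha_j$ in case (c). Below, $o(\cdot)$ refers to $k\to\infty$ with $T$ fixed, and is uniform in $\lambda$ and in the solution. Take a solution with $\norm{X_k}\le1$. Lemma~\ref{lem:gronwall} gives $\norm{X_j}\le e^{CT}$. For $j>k$ put $v_j=x_j-x_{j-1}$ and $w_j=v_j/\sqrt{a_{j-1}}$. For these $j$ we have $p_j=(M_{j-1}-1)v_j$, so \eqref{eq:method} holds with $g_j=\lambda y_j$, and $|p_j|\le C|w_j|$ by Lemma~\ref{lem:clock}. Summing $|v_{j+1}|+|p_{j+1}|=|q_j|\le|p_j|+Ch_j\norm{X_j}$ gives
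\begin{equation}\label{eq:variation}
\sum_{k<j\le n}|v_j|\le1+CTe^{CT}.
\end{equation}
In terms of $w_j$, the recursion is
\begin{equation}\label{eq:w}
w_{j+1}=B_jw_j-\frac{\lambda\alpha_j}{\sqrt{a_j}}\,x_j,\qquad B_j=(\beta_j-\lambda\alpha_j\nu_j)\sqrt{a_{j-1}/a_j}\ge0 .
\end{equation}
Put $\kappa_j=1$ in case (b), and $\kappa_j=\alpha_{j-1}/\alpha_j\ge1$ in case (c). The product of the $\kappa_j$ over $k<j\le n$ is at most $C$, since $n\le 2k$ in case (c). Moreover,
\begin{equation}\label{eq:B}
B_j^2\le\beta_j^2a_{j-1}/a_j+Ca_{j-1}\le\kappa_j+o(\sqrt{a_{j-1}}).
\end{equation}
In case (b) we used that $\beta_j^2a_{j-1}/a_j>1$ forces $a_j<a_{j-1}$.

Let $l$ be the first index in $(k,n]$ with $|w_l|\le1$, and let $l=n$ if there is none. The last term of \eqref{eq:w} is $o(1)$ and $B_j\ge0$, so $w_j$ has constant sign for $k<j<l$. We may take this sign to be positive. For such $j$ we have $p_j\ge0$, $x_j\ge x_k\ge-1$ and $y_j\ge-1-2|v_j|$. With $e_j=Lh_j(1+2|v_j|)$, it follows that
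\[
p_{j+1}\le(1-\theta_j)(1+h_j)p_j+e_j,\qquad z_{j+1}\le z_j+h_jp_j+e_j .
\]
By \eqref{eq:variation}, $\sum_je_j\le LT+o(1)$. So \eqref{eq:product} gives $0\le p_j\le CT$, and then $-1\le x_j\le z_j\le CT^2$, for $k<j<l$. One more step yields $\norm{X_l}\le CT^2$. If $l=n$, we are done.

Otherwise put $E_j=\lambda x_j^2+w_j^2$ and $E^*=\max_{l\le j\le n}E_j$. Then $E_l\le CT^4$. Squaring in \eqref{eq:w} gives $B_j^2w_j^2\ge w_{j+1}^2+2\lambda(\alpha_j/a_j)x_jv_{j+1}$. Therefore
\begin{align*}
E_{j+1}&\le\lambda x_j^2+B_j^2w_j^2+2\lambda(1-\alpha_j/a_j)x_jv_{j+1}+\lambda v_{j+1}^2\\
&\le\kappa_jE_j+o(1)\sqrt{E^*}\,(|v_j|+|v_{j+1}|).
\end{align*}
The second line uses \eqref{eq:B} and the identities $\sqrt{a_{j-1}}\,w_j^2=|w_jv_j|$ and $v_{j+1}^2=\sqrt{a_j}\,|w_{j+1}v_{j+1}|$. With \eqref{eq:variation} we obtain $E^*\le CE_l+o(1)\sqrt{E^*}$, so $E^*\le CT^4$. Hence $|p_j|+\lambda|x_j|\le CT^2$ on $[l,n]$. By \eqref{eq:z}, $|z_{j+1}-z_j|\le CT^2h_j$ there, and so $\norm{X_n}\le CT^3$.
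\end{proof}

For negative curvature, we separate an expanding coordinate from a bounded remainder.

\begin{lemma}\label{lem:neg}
Let $\lambda\in[-L,-\mu]$, $k\le n$, and $K=\max\{L,2+1/\mu\}$. There are row vectors $\ell_j=(1,r_j)$ with $r_j\in[1/K,K]$, and column vectors $\phi_j$ with $\norm{\phi_j}\le K$, for $k\le j\le n$, such that:
\begin{enumerate}
\item $\ell_{j+1}A_j=(1+|\lambda|h_j\bar r_j)\,\ell_j$, where $\bar r_j=\theta_j+(1-\theta_j)r_{j+1}\in[1/K,K]$;
\item $Q_j=I-\phi_j\ell_j$ satisfies $\norm{Q_j\Phi_\lambda(j,l)}\le C$ for $k\le l\le j\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $m=|\lambda|$. Then $q_j=mh_jx_j+(1+h_j+mh_j\omega_j)p_j$, and $1+mh_j\omega_j\ge1-\theta_j/2$. In particular, $A_j$ has nonnegative entries. Since $\ell_{j+1}X_{j+1}=x_j+\bar r_jq_j$, the identity in part~1 holds if we set $r_n=1$ and
\[
r_j=\frac{\bar r_j(1+h_j+mh_j\omega_j)}{1+mh_j\bar r_j}.
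\]
Suppose that $r_{j+1}\in[1/K,K]$. The right side increases with $\bar r_j$, and it is at most $K$ at $\bar r_j=K$, because $1+m\omega_j\le1+2m\le mK$. Also $K\bar r_j\ge1+\theta_j$, so
\[
K\bar r_j(1+h_j+mh_j\omega_j)\ge(1+\theta_j)(1-\theta_j/2)+Kh_j\bar r_j\ge1+mh_j\bar r_j .
\]
Thus $r_j\in[1/K,K]$, and part~1 follows by backward induction.

Let $\phi_j$ be the multiple of $\Phi_\lambda(j,k)(1,0)^\top$ with $\ell_j\phi_j=1$. Its entries are nonnegative, so $\norm{\phi_j}\le K$. Part~1 gives $Q_{j+1}A_j=A_jQ_j$, and hence $Q_j\Phi_\lambda(j,l)=\Phi_\lambda(j,l)Q_l$. As $\ell_lQ_l=0$ and $\norm{Q_l}\le C$, it remains to bound solutions with $\ell_lX_l=0$. These satisfy $\ell_jX_j=0$ for all $j\ge l$. So $|p_j|\le K|x_j|$ and $q_j=-x_j/\bar r_j$, which gives $|x_{j+1}|=(1-\theta_j/\bar r_j)|x_j|\le|x_j|$.
\end{proof}

We now add noise. Its size on block $i$ is measured by
\[
\sigma_i^2=\sum_{k_i\le j<k_{i+1}}h_j^2s_j^2 .
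\]
We have $0<\sigma_i\to0$, since $h_j\to0$ and $s_j$ is bounded.

\begin{proposition}\label{prop:linear}
There are constants $c,C>0$ and $c_0\in(0,1)$ such that the following holds for every integer $T\ge1$ and all $i\ge i(T)$. Put $\Lambda=ce^{cT}$, $k=k_i$, $m=k_{i+T}$ and $n=k_{i+2T}$, and let $\sigma\ge\sup_{l\ge i}\sigma_l$. Let $(\cG_j)$ be a filtration, and let $\zeta_j$ be $\cG_{j+1}$-measurable with
\begin{equation}\label{eq:zeta}
\E[\zeta_j\mid\cG_j]=0,\qquad\E[\norm{\zeta_j}^2\mid\cG_j]\le2s_j^2 .
\end{equation}
Let $H\in\mathcal H$, and let $X$ solve \eqref{eq:normal} on $[k,n]$ with $g_j=Hy_j+\zeta_j$.
\begin{enumerate}
\item There is a random variable $Y\ge0$ with $\E[Y^2\mid\cG_k]\le CT^7\sigma^2$ such that
\[
\norm{X_n}\ge\Lambda\big(\norm{X_m}-CT^3\norm{X_k}-Y\big).
\]
\item If $X_k=0$, $\sigma=\sigma_i$, and $\E\norm{P_H\zeta_j}\ge bs_j/2$ for all $j$ in block $i$, then
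\[
\Prob(\norm{X_m}\ge\Lambda\sigma)\ge c_0 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
In an orthonormal eigenbasis of $H$ the system splits into scalar ones. Apply Lemma~\ref{lem:neg} on $[k,n]$ to each coordinate with a negative eigenvalue, and collect the numbers $\ell_jX_j$ in a vector $u_j$. Then $\norm{u_j}\le C\norm{X_j}$, and coordinatewise
\[
u_{j+1}=(1+|\lambda|h_j\bar r_j)u_j-h_j\bar r_j\zeta_j .
\]
Let $\Gamma(l',l)$ be the diagonal matrix of the products $\prod_{j=l}^{l'-1}(1+|\lambda|h_j\bar r_j)$. Its diagonal entries lie between $e^{c(\tau_{l'}-\tau_l)}$ and $e^{C(\tau_{l'}-\tau_l)}$. Viewing $\bar r_j$ as a diagonal matrix too, we have
\begin{equation}\label{eq:u}
u_{l'}=\Gamma(l',l)(u_l-V_{l,l'}),\qquad V_{l,l'}=\sum_{j=l}^{l'-1}h_j\Gamma(j+1,l)^{-1}\bar r_jP_H\zeta_j .
\end{equation}
Sum the variances block by block. This shows that $V_{k,m}$ and $V_{m,n}$ have second moments, given $\cG_k$, at most $C\sum_{t\ge0}e^{-2ct}\sigma^2\le C\sigma^2$.

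\emph{Part 1.} By \eqref{eq:u}, $\norm{X_n}\ge ce^{cT}(\norm{u_m}-\norm{V_{m,n}})$. Let $Q$ act as $Q_m$ on the coordinates with negative eigenvalues and as the identity on the others. Then $\norm{X_m}\le K\norm{u_m}+\norm{QX_m}$. If $\Phi$ is the transition matrix of the full system, then
\[
QX_m=Q\Phi(m,k)X_k-V',\qquad V'=\sum_{j=k}^{m-1}h_j\,Q\Phi(m,j+1)\binom{\theta_j\zeta_j}{(1-\theta_j)\zeta_j}.
\]
By Lemmas~\ref{lem:pos} and~\ref{lem:neg}, the matrices $Q\Phi(m,\cdot)$ here have norm at most $CT^3$. Thus $\E[\norm{V'}^2\mid\cG_k]\le CT^7\sigma^2$, and part~1 holds with $Y=\norm{V'}+K\norm{V_{m,n}}$.

\emph{Part 2.} Put $V=V_{k,m}$, so that $\norm{X_m}\ge ce^{cT}\norm V$. Let $\Sigma^2$ be the sum of the squared norms of the terms of $V$. On block $i$, the $j$th term has norm at least $ch_j\norm{P_H\zeta_j}$. By the Cauchy--Schwarz inequality,
\[
\E\Sigma\ge\frac c\sigma\sum_{k_i\le j<k_{i+1}}h_j^2s_j\,\E\norm{P_H\zeta_j}\ge c\sigma .
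\]
The inequality of \citet{burkholder1966} states that, for real martingale differences $\delta_j$,
\[
\Big\lVert\Big(\sum\delta_j^2\Big)^{1/2}\Big\rVert_{L^{3/2}}\le C\Big\lVert\sum\delta_j\Big\rVert_{L^{3/2}}.
\]
Applying it to each coordinate gives $\E\norm V^{3/2}\ge(c_1\sigma)^{3/2}$, with $c_1>0$ independent of $T$. On the other hand, H\"older's inequality gives
\[
\E\norm V^{3/2}\le(c_1\sigma/2)^{3/2}+(C\sigma^2)^{3/4}\,\Prob(\norm V\ge c_1\sigma/2)^{1/4}.
\]
So the last probability is at least some $c_0>0$ independent of $T$. Both parts remain true when $c$ is decreased, so the same $\Lambda$ serves for both.
\end{proof}

\subsection{Almost sure avoidance by coupling}\label{sec:coupling}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: the neighborhood.} Take $\Lambda$, $C$ and $c_0$ from Proposition~\ref{prop:linear}, and put $B=CT^3+2$. Fix $T$ so large that $\Lambda\ge8B$ and that the last inequality of \eqref{eq:union} below holds. Fix $\eta\in(0,1]$ so small that the last inequality of \eqref{eq:freeze} below holds. By compactness of $\cS$, there is $0<R_1<\min\{R_0,1\}$ such that
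\[
\norm{\nabla^2f(y)-\nabla^2f(x)}\le\eta\qquad\text{whenever }x\in\cS\text{ and }\norm{y-x}\le R_1 .
\]
Put $\eps=R_1/(20T)$, and take $T'$ and $\delta$ from Lemma~\ref{lem:slow}. Cover $\cS$ by open balls of radius at most $\eps$, centered at the points of a finite set $\cS_0\subset\cS$, on which $\norm{\nabla f}\le\delta/4$. Let $\cU$ be their union.

Suppose, for a contradiction, that for some $n_*$ the event $\mathcal E=\{y_n\in\cU\text{ for all }n\ge n_*\}$ has positive probability.

\medskip\noindent
\textbf{Step 2: the splitting time.} Call $i$ a \emph{record} if $\sigma_i\ge\sigma_l$ for all $l\ge i$. There are infinitely many records, because $0<\sigma_i\to0$. For a large record $i$, put $\sigma=\sigma_i$ and $J=\lceil\log_2(1/\sigma)\rceil$. Let $\hat\xi_n=\xi_n\mathbf 1_{\{y_n\in\cU\}}$. Let $\mathcal A_i$ be the event that $\mathcal E$ occurs and that, on every block $l$ with $i-T'\le l<i+(J+2)T$, all partial sums of $h_n\hat\xi_n$ from the start of the block have norm at most $\delta/2$. By Doob's inequality,
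\[
\Prob(\mathcal E\setminus\mathcal A_i)\le\frac4{\delta^2}\Big(\sum_{l=i-T'}^{i-1}\sigma_l^2+(J+2)T\sigma^2\Big)\longrightarrow0
\]
as $i\to\infty$ along records. Together with L\'evy's zero--one law, this shows that $\Prob(\mathcal A_i\mid\cF_{k_i})\to\mathbf 1_{\mathcal E}$ in $L^1$ along records.

We can therefore fix a record $i$, and an event $\mathcal D\in\cF_{k_i}$ of positive probability on which $\Prob(\mathcal A_i\mid\cF_{k_i})>1-c_0/8$. We take $i$ so large that $k_{i-T'}\ge n_*$ and that Lemma~\ref{lem:slow} and Proposition~\ref{prop:linear} apply from block $i$ on. Put $n_j=k_{i+jT}$. Let $\bar x_j$ be the point of $\cS_0$ nearest to $y_{n_j}$, with ties broken in a fixed order. After shrinking $\mathcal D$, we may assume that $\bar x_0$ is constant on it. All probabilities below are conditional on $\mathcal D$.

\medskip\noindent
\textbf{Step 3: two continuations.} Using regular conditional laws of the noise, construct two runs $X$ and $X'$ with the same history up to time $n_0$. From then on they draw their noises independently, each from the conditional law given its own history. Each run has the law of the original one given $\mathcal D$. Let $\cG_n$ be generated by the two histories at time $n$, and put
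\[
\Delta_n=X_n-X'_n,\qquad D_j=\norm{\Delta_{n_j}},\qquad\zeta_n=\hat\xi_n-\hat\xi'_n .
\]
Then $D_0=0$, and $\zeta_n$ satisfies \eqref{eq:zeta}. The event $\mathcal B$ that $\mathcal A_i$ occurs for both runs has probability at least $1-c_0/4\ge1/2$. On $\mathcal B$, all the blocks in the definition of $\mathcal A_i$ are $\delta$-quiet for both runs. So Lemma~\ref{lem:slow} gives, on $\mathcal B$, for $0\le j\le J$ and $n_j\le n\le n_{j+2}$,
\begin{equation}\label{eq:slow}
\norm{y_n-y_{n_j}}\le2T\eps,\qquad\norm{y'_n-y'_{n_j}}\le2T\eps,\qquad D_{j+1}-D_j\le2T\eps .
\end{equation}

\medskip\noindent
\textbf{Step 4: freezing the Hessian.} Let $H^j=\nabla^2f(\bar x_j)$. Let $\Delta^j$ be the solution on $[n_j,n_{j+2}]$ of the system in Proposition~\ref{prop:linear} with matrix $H^j$, noise $\zeta_n$ and initial state $\Delta_{n_j}$. The matrix $H^j$ is $\cG_{n_j}$-measurable and takes finitely many values. Hence part~1 of the proposition applies and gives a variable $Y_j$ with $\E Y_j^2\le CT^7\sigma^2$. Put
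\[
W_j=\max_{n_j\le n\le n_{j+2}}\Big\lVert\sum_{l=n_j}^{n-1}h_l\zeta_l\Big\rVert,\qquad Z_j=Y_j+2W_j .
\]
Doob's inequality gives $\E W_j^2\le16T\sigma^2$. By Chebyshev's inequality and the choice of $T$,
\begin{equation}\label{eq:union}
\Prob\big(Z_j>2^{j-3}\Lambda\sigma\text{ for some }j\ge0\big)\le CT^7/\Lambda^2\le c_0/4 .
\end{equation}

Suppose that $\mathcal B$ occurs, $j\le J$, and $D_j\le2T\eps$. By \eqref{eq:slow}, both $y_n$ and $y'_n$ stay within $\eps+12T\eps\le R_1$ of $\bar x_j$ on $[n_j,n_{j+2}]$. Integrating the Hessian along the segment between them gives
\[
g_n-g'_n=H_n(y_n-y'_n)+\zeta_n,\qquad\norm{H_n-H^j}\le\eta .
\]
Apply Lemma~\ref{lem:gronwall} first to $\Delta$, and then to $\Delta-\Delta^j$ with $e_n=(H_n-H^j)(y_n-y'_n)$. By the choice of $\eta$,
\begin{equation}\label{eq:freeze}
\max_{n_j\le n\le n_{j+2}}\norm{\Delta_n-\Delta^j_n}\le\eta e^{CT}(D_j+W_j)\le D_j+W_j .
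\end{equation}
Combining this with Proposition~\ref{prop:linear}(1) and $\Lambda\ge1$, we find that on $\mathcal B$, for $j\le J$,
\begin{equation}\label{eq:three}
D_j\le2T\eps\quad\Longrightarrow\quad D_{j+2}\ge\Lambda\,(D_{j+1}-BD_j-Z_j).
\end{equation}

\medskip\noindent
\textbf{Step 5: the contradiction.} Given $\cG_n$, the variable $\hat\xi'_n$ is centered and independent of $\hat\xi_n$. Jensen's inequality and Assumption~\ref{as:noise} give
\[
\E[\norm{P_{H^0}\zeta_n}\mid\cG_n]\ge\E[\norm{P_{H^0}\hat\xi_n}\mid\cG_n]\ge bs_n\mathbf 1_{\{y_n\in\cU,\ \norm{y_n-\bar x_0}<R_0\}} .
\]
For $n$ in block $i$ the indicator equals one on $\mathcal B$, so $\E\norm{P_{H^0}\zeta_n}\ge bs_n/2$. By Proposition~\ref{prop:linear}(2), $\norm{\Delta^0_{n_1}}\ge\Lambda\sigma$ with probability at least $c_0$. In view of \eqref{eq:union}, with probability at least $c_0/2$ we have simultaneously
\[
\mathcal B,\qquad\norm{\Delta^0_{n_1}}\ge\Lambda\sigma,\qquad Z_j\le2^{j-3}\Lambda\sigma\ \text{ for all }j .
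\]
On this event we claim that
\begin{equation}\label{eq:growth}
D_{j+1}\ge4BD_j\quad\text{and}\quad D_{j+1}\ge2^{j-1}\Lambda\sigma\qquad\text{for }0\le j\le J .
\end{equation}
For $j=0$, this follows from $D_0=0$ and from \eqref{eq:freeze}, which gives $D_1\ge\Lambda\sigma-W_0$. Suppose that it holds for some $j<J$. Then $D_j\le D_{j+1}-D_j\le2T\eps$ by \eqref{eq:slow}. Both $BD_j$ and $Z_j$ are at most $D_{j+1}/4$. So \eqref{eq:three} gives $D_{j+2}\ge\Lambda D_{j+1}/2\ge4BD_{j+1}$, which proves the claim for $j+1$.

At $j=J$, the second inequality in \eqref{eq:growth} gives $D_{J+1}\ge\Lambda/2>1$. The first one and \eqref{eq:slow} give $D_{J+1}\le2(D_{J+1}-D_J)\le4T\eps<1$. This contradiction shows that $\Prob(\mathcal E)=0$ for every $n_*$, which proves the theorem.
\end{proof}

\section{Step decay and switched momentum can make a saddle attracting}\label{sec:counter}

We now prove Theorem~\ref{thm:counter}. If momentum is switched on just around a drop of the step size, a direction of positive curvature can be amplified more than the unstable direction. After many such drops, a very weak coupling between the two directions suffices to carry the unstable direction exactly onto the stable one. Gradient steps before and after this exchange then contract both. Notation in this section is independent of Sections~\ref{sec:clock}--\ref{sec:coupling}.

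\begin{proof}[Proof of Theorem~\ref{thm:counter}]
We construct the example with steps $c\alpha_n$ and noise $\xi_n/c$, for a small $c>0$. Replacing $f$ by $cf$ then gives the same iterates with steps $\alpha_n$ and noise $\xi_n$.

\medskip\noindent
\textbf{Step 1: the form of the objective.} Write $x=(w,u)$ with $u=(u_1,u_2)$. Fix a smooth cutoff $\psi$ equal to one on the unit ball and to zero outside the ball of radius two. Let
\[
f(x)=\psi(x)\Big(\frac\kappa2w^2-\frac\mu2u_1^2+\frac12u_2^2-\varphi(w)u_1u_2\Big)+(1-\psi(x))\norm x^2 .
\]
Here $\kappa,\mu\in(0,1)$, and $\varphi$ will satisfy $\norm\varphi_{C^r}\le1$ and $\varphi=0$ on $(-\infty,0]$. Then $\nabla f(0)=0$ and $\nabla^2f(0)=\diag(\kappa,-\mu,1)$. The second and third derivatives of $f$ are bounded by an absolute constant $L_0$. In the unit ball, the gradient is tangent to the $w$-axis along that axis, and the Hessian there has no entries coupling $w$ with $u$.

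\medskip\noindent
\textbf{Step 2: two kinds of stages.} Put
\[
N_i=\lceil\rho^i\rceil,\qquad\delta_i=\sqrt{c\rho^{-i}},\qquad l_i=\lfloor\pi/(2\delta_i)\rfloor,\qquad t_0=c(\rho-1).
\]
The step size is $\delta_i^2$ on $[N_i,N_{i+1})$. For large $i$, \emph{stage} $i$ consists of the iterations $N_i-l_{i-1}\le n<N_{i+1}-l_i$. In a \emph{plain} stage, $\beta_n=0$ throughout. In a \emph{swing} stage, $\beta_n=1$ for $N_i-l_{i-1}<n<N_i+l_i$ and $\beta_n=0$ otherwise. Every stage begins with $\beta_n=0$, so it does not depend on the incoming velocity.

A plain stage is a noisy Euler scheme for the flow $\dot x=-\nabla f(x)$ over time $t_0$. A swing stage is a noisy discretization of the following motion:
\begin{enumerate}
\item solve $\ddot x=-\nabla f(x)$ from rest for time $\pi/2$;
\item multiply the velocity by $\sqrt\rho$, and continue for time $\pi/2$;
\item discard the velocity, and follow the gradient flow for time $t_0$.
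\end{enumerate}
Indeed, SHB with momentum one and step $\delta^2$ is the semi-implicit Euler scheme with mesh $\delta$ and velocity $v_n/\delta$, and $\delta_{i-1}/\delta_i=\sqrt\rho$. We call the endpoint maps of these two continuous motions the \emph{stage maps}.

In stage $i$, the meshes and the errors in the durations are $O(\rho^{-i/2})$. In each phase, the sum of the noises weighted by the mesh has second moment $O(\rho^{-i/2})$. By Doob's inequality, all its partial sums have norm at most $\rho^{-i/6}$, except with probability $O(\rho^{-i/6})$. These probabilities are summable. So, for large $i_0$, the bound holds in all stages $i\ge i_0$ on an event $\Omega_0$ of probability at least $1/2$, which depends only on the noise in those stages. On $\Omega_0$, Gronwall's inequality shows that a stage $i\ge i_0$ that starts in the unit ball follows its continuous motion, endpoint included, with error $O(\rho^{-i/6})\le\rho^{-i/7}$. The estimates are uniform in $\kappa$ and $\varphi$.

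On the quadratic $\lambda x^2/2$, the first two phases of a swing multiply $x$ by
\[
Q(\lambda)=1-(1+\sqrt\rho)\sin^2(\pi\sqrt\lambda/2).
\]
This is an entire function of $\lambda$, with $Q(0)=1$ and $Q(1)=-\sqrt\rho$. Fix $\mu$ and $c<1/L_0$ so small that
\[
1<A_1:=Q(-\mu)e^{\mu t_0}<A_2:=\sqrt\rho\,e^{-t_0}.
\]
Along a motion on the $w$-axis on which $\varphi=0$, the derivative of a swing stage map in the $u$ variables is $\diag(A_1,-A_2)$. For a plain stage it is $D^{t_0}$, where $D^t=\diag(e^{\mu t},e^{-t})$.

\medskip\noindent
\textbf{Step 3: exchanging the two directions.} Fix a smooth, nonzero function $\chi\ge0$ with support in $(t_0/3,2t_0/3)$. Let $\Psi(\eps)$ be the transition matrix over $[0,t_0]$ of
\[
\dot u_1=\mu u_1+\eps\chi(t)u_2,\qquad\dot u_2=-u_2+\eps\chi(t)u_1 .
\]
Variation of constants gives $\Psi(\eps)=D^{t_0}+\eps\left(\begin{smallmatrix}0&c_1\\c_2&0\end{smallmatrix}\right)+O(\eps^2)$ with $c_1,c_2>0$. If $\chi(t)$ is replaced by $\chi(t+\vartheta)$ with $|\vartheta|\le t_0/3$, the transition matrix becomes exactly $D^\vartheta\Psi(\eps)D^{-\vartheta}$.

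The upper left entry of $\Psi(-\eps)\diag(A_1^{2m},A_2^{2m})\Psi(\eps)$ is
\[
A_1^{2m}\big(e^{2\mu t_0}+O(\eps^2)\big)-A_2^{2m}\eps^2\big(c_1c_2+O(\eps)\big).
\]
For large $m$, the intermediate value theorem gives a zero $\eps_m=O((A_1/A_2)^m)$. Let $G_m$ be the matrix at $\eps=\eps_m$. Its upper left entry vanishes, and its other entries are $O(A_2^{2m})$. We can therefore fix an integer $K$ such that, for all large $m$ and all $|\vartheta|\le t_0/3$,
\begin{equation}\label{eq:contract}
\norm{D^{Kmt_0+\vartheta}\,G_m\,D^{Kmt_0-\vartheta}}=O\big(A_2^{2m}e^{-(1-\mu)Kmt_0}\big)\le e^{-m}.
\end{equation}

\medskip\noindent
\textbf{Step 4: the schedule and the function $\varphi$.} An \emph{$m$-cycle} consists of $Km+1$ plain stages, then $2m$ swing stages, then $Km+1$ plain stages. It has at most $K'm$ stages, where $K'=2K+4$. The stage maps have first and second derivatives bounded independently of $\kappa$ and $\varphi$. Hence there is $C_1$, also independent of $\kappa$ and $\varphi$, such that any composition of at most $K'm$ stage maps has first and second derivatives bounded by $e^{C_1m}$. We enlarge $C_1$ so that an error of size $\epsilon$ after each of these maps changes the result by at most $e^{C_1m}\epsilon$. Put
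\[
\gamma=\min\Big\{\frac{\log\rho}{14},\frac1{2K'}\Big\},
\]
and fix $\eta>0$ with $C_1\eta<\gamma/2$ and $K'\eta<1/4$. Set $\beta_n=0$ before stage $i_0$. From there on run consecutive cycles, using $m=\lceil\eta i\rceil$ for the cycle that starts at stage $i$. For large $i_0$, the next cycle starts at a stage $i'$ with
\begin{equation}\label{eq:next}
i'\le5i/4,\qquad\gamma(i'-i)\le m/2 .
\end{equation}

For small $\kappa$, the continuous motion on the positive $w$-axis is decreasing. Each stage multiplies $w$ by $e^{-\kappa t_0}$ or by $Q(\kappa)e^{-\kappa t_0}>0$, whatever $\varphi$ is. Let $\bar w_i$ be the value at the start of stage $i$ when $\bar w_{i_0}=1/4$. Then $\bar w_i\to0$ and $\bar w_i\ge\frac14e^{-C_2\kappa i}$, with $C_2$ independent of small $\kappa$ and of $i_0$. For each cycle, let $l^+$ be the plain stage just before its swings and $l^-$ the one just after. For $w>0$ define
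\[
\varphi(w)=\sum_{\text{cycles}}\eps_m\Big[\chi\big(\kappa^{-1}\log(\bar w_{l^+}/w)\big)-\chi\big(\kappa^{-1}\log(\bar w_{l^-}/w)\big)\Big].
\]
The bumps have disjoint supports that accumulate only at zero. For the cycle starting at stage $i$, their derivatives of order at most $r$ are
\[
O\big((A_1/A_2)^{\eta i}\,e^{2rC_2\kappa i}\big),
\]
with a constant that may depend on $\kappa$ but not on $i_0$. Fix $\kappa$ so small that this tends to zero, that $3C_2\kappa\le\gamma$, and that $e^{\kappa t_0/3}\le2$. Then $\varphi$ is $C^r$, and $\norm\varphi_{C^r}\le1$ for large $i_0$. The index $i_0$ is chosen last.

\medskip\noindent
\textbf{Step 5: convergence.} Consider the continuous motion on the axis that starts a cycle, at stage $i$, from $w=\bar w_ie^{-\kappa\vartheta}$ with $|\vartheta|\le t_0/3$. It starts every later stage $l$ from $\bar w_le^{-\kappa\vartheta}$. So during this cycle it meets the support of $\varphi$ only in the stages $l^\pm$, where $\varphi(w(t))=\pm\eps_m\chi(t+\vartheta)$. The derivative of the cycle map at $(w,0)$ is thus block diagonal, and its $u$-block is the matrix in \eqref{eq:contract}. Call this block $G$.

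Suppose that $\Omega_0$ occurs and that SHB starts this cycle from $(w,u)$ with $\norm u\le e^{-\gamma i}$. By induction over the stages, its iterates stay within $O(e^{C_1m-\gamma i})=O(e^{-\gamma i/2})$ of the motion on the axis, and in particular inside the unit ball. By Taylor's formula, it ends the cycle at a point $(w',u')$ with
\[
\norm{(w',u')-(w\bar w_{i'}/\bar w_i,\;Gu)}\le e^{C_1m}\big(\norm u^2+\rho^{-i/7}\big)\le e^{-3\gamma i/2}.
\]
Using \eqref{eq:contract} and \eqref{eq:next}, we get for large $i_0$
\[
\norm{u'}\le e^{-\gamma i'}\big(e^{-m/2}+e^{-\gamma i/4}\big)\le e^{-\gamma i'},\qquad
\Big|\frac{w'}{\bar w_{i'}}-\frac w{\bar w_i}\Big|\le4e^{-\gamma i}.
\]
Now suppose that stage $i_0$ starts in the open set
\[
\mathcal O=\{\norm u<e^{-\gamma i_0},\ |4w-1|<e^{-\gamma i_0}\}.
\]
The changes in $w/\bar w_i$ have total size $O(e^{-\gamma i_0})$. For large $i_0$ this ratio therefore stays in $[e^{-\kappa t_0/3},e^{\kappa t_0/3}]$, and the estimates apply to every cycle by induction. Since $\bar w_i\to0$, we conclude that $x_n\to0$ on $\Omega_0$.

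Before stage $i_0$, the noiseless iteration is a finite composition of maps $x\mapsto x-c\alpha_n\nabla f(x)$. These are homeomorphisms of $\R^3$, because $c\alpha_nL_0<1$. The preimage of $\mathcal O$ is therefore open and nonempty. From any of its points the noisy iteration starts stage $i_0$ in $\mathcal O$ with positive probability, since $0$ is in the support of the noise. This event is independent of $\Omega_0$, which completes the proof.
\end{proof}

\section{Conclusions}

With regular step sizes, SHB and SNAG avoid uniform saddle sets for every deterministic momentum schedule in $[0,1]$, under purely local assumptions on the objective and the noise. For nonincreasing steps of order $n^{-p}$ with $0<p\le1$, this guarantee holds throughout the class exactly when $p<1$. At $p=1$, resonance between the momentum and the drops of the step size can make a nondegenerate saddle attracting. Our results do not cover momentum chosen adaptively from the iterates, and we do not know whether the objective in Theorem~\ref{thm:counter} can be taken to be $C^\infty$.

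\end{document}
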